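# PENALTY PROBLEMS AS LIMITS OF NON-PENETRATING BREAKING LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the scalar (anti-plane) model of a plane body split by a non-penetrating breaking line, the limits of the variational inequality are determined when Lipschitz lines with fixed end points converge in the Hausdorff sense to a piecewise $C^1$ graph $\Sigma_*$. Without cohesion, these limits are exactly the penalty problems on $\Sigma_*$, with a capacitary measure in place of the reciprocal penalty parameter. The least limiting length that produces a given measure is $|\Sigma_*|+2|S|$, where $S$ is the set on which the measure permits penetration. Thus the standard penalty equation with any fixed $\varepsilon>0$ is a limit of unpenalized problems, at exactly three times the length. For a particular load on a rectangle, no cohesion, and data generated by the penalty equation with large $\varepsilon$, least-squares identification with a small perimeter weight $\rho>0$ has infimum $3\rho$ and no solution. Every minimizing sequence then recovers both the underlying line and $\varepsilon$.

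2020 *Mathematics Subject Classification.* 49J40, 49J45, 49Q10, 35R30, 74R10.

*Key words and phrases.* Shape optimization, variational inequality, penalization, non-penetrating crack, perimeter regularization, relaxation, capacitary measure.

## 1. Introduction

This paper describes what becomes of the non-penetration condition when a breaking line varies without a uniform bound on its regularity. The question comes from the identification problem of Kovtunenko and Kunisch [17], see also [16]. There a scalar displacement has a non-negative jump across an unknown Lipschitz line $\Sigma$, which is sought by minimizing a boundary misfit plus $\rho|\Sigma|$. A minimizer is shown to exist for $\rho=0$ and exact data, and the variational inequality (VI) is replaced by a penalty equation in order to differentiate it.

We ask whether the perimeter term makes the problem solvable for other data, and which states can be reached by lines of bounded length. The perimeter term turns out not to suffice. The missing states solve the penalty equation itself, with a parameter that does not tend to zero.

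The topic lies between shape optimization and homogenization. For traction-free connected cracks in the plane, Hausdorff convergence with bounded length implies convergence of the states [5, 7]. For disconnected cracks a transmission term appears. It is given by a capacitary measure, and every such measure occurs [9, 12]. These linear results are the closest predecessors of ours.

For non-penetrating cracks, optimal shapes are known to exist under uniform smoothness bounds [15]. Signorini-type conditions on periodically oscillating interfaces are homogenized in [18]. In the linearization of Griffith's fracture, a contact condition can be lost when the energies do not converge [1]. Perimeter penalization restores existence in two-phase design [2], while non-existence for data generated by a relaxed design is classical for Dirichlet problems [6].

In contrast to the traction-free case, here a single simple arc of bounded length can produce any capacitary measure. The relaxed design has a positive cost in length, so it competes with shorter lines that fit the data almost perfectly. Excluding these lines from a boundary measurement is the main difficulty.

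The results concern the scalar model and lines with fixed end points. The limit line $\Sigma_*$ is a piecewise $C^1$ graph, whereas the approximating lines need not be graphs.

(i) *Limits of the VI.* Without cohesion, every sequence of breaking lines converging to $\Sigma_*$ has a subsequence along which the VIs converge to a penalty problem with a capacitary measure $\mu$ (Theorem 3.1). Neither periodicity nor a length bound is assumed.

(ii) *Relaxed perimeter.* Every $\mu$ occurs, and the least limiting length is $|\Sigma_*|+2|S_\mu|$, where $S_\mu$ is the set on which $\mu$ permits penetration (Theorem 4.1). The construction also carries any concave Lipschitz cohesion energy to the limit.

(iii) *Stability.* Without cohesion, an excess length $2t$ allows penetration on a set of length at most $t$. Convergence of the lengths implies convergence to the VI on $\Sigma_*$ (Corollary 4.1).

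(iv) *Identification.* In an explicit configuration without cohesion, take data from a sufficiently soft penalty law on a unit segment. For all small $\rho>0$ the infimum equals $3\rho$ and is not attained, and all minimizing sequences converge to that penalty law (Theorem 5.1).

## 2. Variational convergence of breaking lines

Let $\Omega=(0,1)\times(-1,1)$, $P_0=(0,0)$ and $P_1=(1,0)$. A *breaking line* is a simple arc $\Sigma$ from $P_0$ to $P_1$ which otherwise lies in $(0,1)\times(-\frac18,\frac18)$ and splits $\Omega$ into an upper and a lower Lipschitz domain $\Omega^\pm$. Its length is $|\Sigma|$. For $u\in H^1(\Omega\setminus\Sigma)$, the jump $[u]$ is the trace from $\Omega^+$ minus the trace from $\Omega^-$. We write $t_\pm=\max(\pm t,0)$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

The Dirichlet boundary $\Gamma^{\rm D}\subset\partial\Omega$ is relatively open and meets both sets $\{\pm x_2>\frac12\}$. On $\Gamma^{\rm N}=\partial\Omega\setminus\Gamma^{\rm D}$ a traction $g\in L^2(\Gamma^{\rm N})$ is given, which vanishes for $|x_2|<\frac12$. The observation boundary is a measurable set $\Gamma^{\rm O}\subset\Gamma^{\rm N}\cap\{|x_2|>\frac14\}$.

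The cohesion density $\alpha:[0,\infty)\to[0,\infty)$ is concave and Lipschitz with $\alpha(0)=0$. Hence it is non-decreasing and subadditive. Set
$$\mathcal F^\alpha_\Sigma(u)=\|\nabla u\|^2+2\int_\Sigma\alpha([u])\,dS\quad\text{if }u\in H^1(\Omega\setminus\Sigma),\ [u]\ge0,\tag{2.1}$$
and $+\infty$ elsewhere in $L^2(\Omega)$. The superscript is omitted when $\alpha=0$.

A *state* of a functional $\mathcal F$ is a minimizer of $\frac12\mathcal F(u)-\int_{\Gamma^{\rm N}}gu\,dS$ subject to $u=0$ on $\Gamma^{\rm D}$. The state $u_\Sigma$ of $\mathcal F_\Sigma$ is unique and solves the VI
$$\int_\Omega\nabla u_\Sigma\cdot\nabla(v-u_\Sigma)\,dx\ge\int_{\Gamma^{\rm N}}g(v-u_\Sigma)\,dS\tag{2.2}$$
for all $v\in H^1(\Omega\setminus\Sigma)$ with $[v]\ge0$ and $v=0$ on $\Gamma^{\rm D}$. For $\alpha=0$, the identification problem of [17, Section 4] is to minimize
$$J(\Sigma)=\frac12\int_{\Gamma^{\rm O}}(u_\Sigma-z)^2\,dS+\rho|\Sigma|.\tag{2.3}$$

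We fix a breaking line $\Sigma_*=\{x_2=\psi(x_1)\}$ with $\psi$ piecewise $C^1$, and denote its two sides by $\Omega_*^\pm$. We write $u=(p,q)$ if $u=p$ in $\Omega_*^+$ and $u=q$ in $\Omega_*^-$, with $p,q\in H^1(\Omega)$. Every $u\in H^1(\Omega\setminus\Sigma_*)$ has this form.

Sets of zero $H^1(\mathbb R^2)$-capacity are called polar, and "q.e." means outside a polar set. Sobolev functions are identified with their quasi-continuous representatives on $\overline\Omega$, see [14, Chapter 3]. Points are polar, and $H^1$-convergent sequences have q.e. convergent subsequences. On an arc of $\Sigma_*$, an inequality between traces holds a.e. if and only if it holds q.e.

A *capacitary measure* is a Borel measure $\mu$ on $\Sigma_*$, with values in $[0,\infty]$, that vanishes on polar sets. It defines the lower semi-continuous functional
$$\mathcal F^\alpha_\mu(u)=\|\nabla u\|^2+\int_{\Sigma_*}[u]_-^2\,d\mu+2\int_{\Sigma_*}\alpha(|[u]|)\,dS\quad\text{if }u\in H^1(\Omega\setminus\Sigma_*),\tag{2.4}$$
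again extended by $+\infty$. The state of $\mathcal F_\mu$ is denoted by $u_\mu$. For $\mu=dS/\varepsilon$ it solves the standard *penalty equation*
$$\int_\Omega\nabla u\cdot\nabla v\,dx-\frac1\varepsilon\int_{\Sigma_*}[u]_-[v]\,dS=\int_{\Gamma^{\rm N}}gv\,dS\tag{2.5}$$
for all $v\in H^1(\Omega\setminus\Sigma_*)$ vanishing on $\Gamma^{\rm D}$. The measure $\infty_K$ is zero on sets whose intersection with $K$ is polar, and infinite on all others. It imposes $[u]\ge0$ q.e. on $K$.

We write
$$\Sigma_n\to(\Sigma_*,\mu)$$
if $\Sigma_n\to\Sigma_*$ in the Hausdorff distance and $\mathcal F_{\Sigma_n}\xrightarrow{\Gamma}\mathcal F_\mu$ in $L^2(\Omega)$, see [11].

Truncation at levels $\pm k$ and multiplication by a cut-off $0\le\phi\le1$ preserve the constraints and do not increase the surface terms. Since points are polar, we obtain:

(D) Given finitely many points, every $u$ with $\mathcal F_\mu^\alpha(u)<\infty$ is the limit, in $H^1(\Omega\setminus\Sigma_*)$ and in energy, of functions $(p,q)$ with $p,q$ bounded and vanishing near these points. The Dirichlet condition can be retained.

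Let $\mathcal A$ be the set of bounded non-negative functions in $H^1(\Omega)$. The next lemma collects two standard facts.

**Lemma 2.1.** *(i) Let $\Phi:\mathcal A\to[0,\infty]$, with $\Phi(0)=0$, be lower semi-continuous in $H^1$, and let $\Phi^{1/2}$ be sublinear. Then $\mathcal D=\{\Phi<\infty\}$ contains a maximal element $\omega$, in the sense that every $a\in\mathcal D$ vanishes q.e. on $\{\omega=0\}$.*

*(ii) Let $a,\omega\in\mathcal A$ with $a=0$ q.e. on $\{\omega=0\}$. Then there are $a_k\to a$ in $H^1(\Omega)$ and $\delta_k>0$ such that $0\le a_k\le a$ and $a_k=0$ q.e. on $\{\omega<\delta_k\}$.*

*Proof.* (i) Take $\omega=\sum c_ja_j$, where $(a_j)$ is $H^1$-dense in $\mathcal D$ and $c_j>0$ satisfy $\sum c_j(\|a_j\|_{H^1}+\|a_j\|_\infty+\Phi(a_j)^{1/2})<\infty$.

(ii) Choose open sets $O_k$ with capacity tending to zero, outside which $a,\omega$ are continuous and $\omega=0$ implies $a=0$. Let $p_k$ be their capacitary potentials, and put $a_k=(1-p_k)(a-1/k)_+$. On the compact set $\{a\ge1/k\}\setminus O_k$ the function $\omega$ has a positive lower bound $\delta_k$. □

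For $\Phi(a)=\int a^2d\mu$, a maximal element defines the *soft set*
$$S_\mu=\Sigma_*\cap\{\omega>0\}.$$
Up to a polar set, it is the largest set on which a function with finite $\mathcal F_\mu$ can have a negative jump. If $\mu$ is finite, then $S_\mu=\Sigma_*$.

**Lemma 2.2.** *Let $\Sigma_n\to\Sigma_*$ in the Hausdorff distance.*

*(i) There are countably many real quantities $Y_i(\mathcal G)$, independent of the sequence, with the following property. For $\mathcal G_n=\mathcal F^\alpha_{\Sigma_n}$ or $\mathcal G_n=\mathcal F^\alpha_{\mu_n}$, one has $\mathcal G_n\xrightarrow{\Gamma}\mathcal F_\mu^\alpha$ if and only if $Y_i(\mathcal G_n)\to Y_i(\mathcal F^\alpha_\mu)$ for all $i$.*

*(ii) If $\mathcal F^\alpha_{\Sigma_n}\xrightarrow{\Gamma}\mathcal F^\alpha_\mu$, every sequence of states has a subsequence converging to a state of $\mathcal F^\alpha_\mu$, weakly in $H^1$ away from $\Sigma_*$ and strongly in $L^2(\Gamma^{\rm O})$.*

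The proof is given in Appendix A.

## 3. Penalty laws as limits of non-penetration

In this section $\alpha=0$. Let $\Sigma_n\to\Sigma_*$ in the Hausdorff distance. Since $L^2(\Omega)$ is separable, $\mathcal F_{\Sigma_n}$ has a $\Gamma$-limit $\mathcal F$ after passing to a subsequence [11, Chapter 8]. This limit is infinite outside $H^1(\Omega\setminus\Sigma_*)$.

A *corrector* for $a\in H^1(\Omega)$ is a sequence $r_n\in H^1(\Omega\setminus\Sigma_n)$ with $\|r_n\|\to0$ and $[r_n]\ge a$ on $\Sigma_n$. Put
$$\Phi(a)=\inf\Big\{\liminf_n\|\nabla r_n\|^2:\ (r_n)\text{ is a corrector for }a\Big\}.$$

For $u=(p,q)$, the functions $u_n^0=p1_{\Omega_n^+}+q1_{\Omega_n^-}$ converge to $u$ strongly in $L^2$, together with their gradients. The admissible sequences converging to $u$ are precisely $u_n^0+r_n$, where $(r_n)$ is a corrector for $q-p$. If $\nabla r_n$ is bounded in $L^2$, it tends weakly to zero. Therefore
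$$\mathcal F(u)=\|\nabla u\|^2+\Phi(q-p).\tag{3.1}$$

**Lemma 3.1.** *There is a capacitary measure $\mu$ such that $\Phi(a)=\int_{\Sigma_*}a_+^2\,d\mu$ for all $a\in H^1(\Omega)$.*

Representations of this kind go back to Dal Maso [10]. Appendix B gives a direct proof, which reads the measure off one maximal function as in [13]. Formula (3.1) and Lemma 3.1 yield the main result of this section.

**Theorem 3.1.** *Every sequence of breaking lines converging to $\Sigma_*$ in the Hausdorff distance has a subsequence such that $\Sigma_n\to(\Sigma_*,\mu)$ for some capacitary measure $\mu$.*

If all $\Sigma_n$ are graphs over the $x_1$-axis, integration along vertical lines shows that $[u]\ge0$ persists in the limit. Thus penetration requires lines that turn back. Such lines are allowed by the geometric setting of [17, Section 4], but not by the parameterization used for the computations there.

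## 4. Relaxed perimeter of a penalty law

We begin with the lower bound on the length.

**Lemma 4.1.** *If $\Sigma_n\to(\Sigma_*,\mu)$, then $\liminf|\Sigma_n|\ge|\Sigma_*|+2|S_\mu|$.*

*Proof.* Let $\omega$ be the maximal element defining $S_\mu$, and let $u_n$ be a recovery sequence for $u=(0,\omega)$. With $\vartheta(t)=\min(kt_+,1)$, consider
$$f_n=1_{\Omega_n^+}-2\vartheta(u_n)\in BV(\Omega).$$
Non-penetration gives $0\le[\vartheta(u_n)]\le1$, hence $|[f_n]|\le1$. For an open neighborhood $U$ of $\Sigma_*\cap\Omega$ in $\Omega$, it follows that
$$|Df_n|(U)\le|\Sigma_n|+2k\|\nabla u_n\|\,\operatorname{area}(U)^{1/2}.$$

The $L^1$-limit of $f_n$ has the jump $1+2\vartheta(\omega)$ on $\Sigma_*$. Using lower semi-continuity of the total variation and then shrinking $U$, we get
$$\int_{\Sigma_*}(1+2\vartheta(\omega))\,dS\le\liminf|\Sigma_n|.$$
It remains to let $k\to\infty$. □

In the next two lemmas, $K\subset\Sigma_*$ is a finite union of non-degenerate closed arcs containing $P_0$ and $P_1$. We use the flattened coordinates $(x_1,y)$, where $y=x_2-\psi(x_1)$.

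**Lemma 4.2.** *There are piecewise $C^1$ breaking lines $\Sigma_t\to\Sigma_*$ such that, as $t\to0^+$ and for every $\alpha$,*
$$\mathcal F^\alpha_{\Sigma_t}\xrightarrow{\Gamma}\mathcal F^\alpha_{\infty_K},\qquad|\Sigma_t|\to|\Sigma_*|+2|\Sigma_*\setminus K|.$$

*Proof.* In flattened coordinates, replace each component $(s_0,s_1)\times\{0\}$ of $\Sigma_*\setminus K$ by the polygonal fold
$$(s_0,0)\to(s_1,-t)\to(s_0,t)\to(s_1,0).$$
For small $t$ this gives a breaking line without cusps, and the lengths converge as stated. The triangle between the first two strands belongs to $\Omega_t^+$. The triangle between the last two belongs to $\Omega_t^-$.

*Upper bound.* By (D), take $u=(p,q)$ with $p\ge q$ on $K$ and with $p,q$ vanishing near the end points of the folds. Define $u_t=q$ in the first triangle, $u_t=\min(p,q)$ in the second, $u_t=p$ in the rest of $\Omega_t^+$, and $u_t=q$ in the rest of $\Omega_t^-$.

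For small $t$ we have $u_t\in H^1(\Omega\setminus\Sigma_t)$. Its jumps on the three strands are
$$0,\qquad(q-p)_+,\qquad(p-q)_+.$$
Thus $u_t$ is admissible. Since the triangles shrink, $u_t\to u$ and $\mathcal F^\alpha_{\Sigma_t}(u_t)\to\mathcal F^\alpha_{\infty_K}(u)$.

*Lower bound.* Let $u_t\to u$ with bounded energy. The bulk term is lower semi-continuous. Over $K$ the geometry is fixed, so the constraint and the cohesion term pass to the limit by compactness of traces.

Over a fold, let $j_1,j_2,j_3\ge0$ be the jumps on the strands as functions of $x_1$. Integration along vertical lines gives $j_1-j_2+j_3\to[u]$ in $L^2(s_0,s_1)$. The length elements of the strands converge uniformly to that of $\Sigma_*$, and
$$\alpha(|j_1-j_2+j_3|)\le\alpha(j_1)+\alpha(j_2)+\alpha(j_3).$$
This proves the lower bound. □

Thus a fold removes the constraint. Small unfolded windows between many folds restore it in penalized form.

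**Lemma 4.3.** *Let $m\in C([0,1])$ be positive. There are finite unions of non-degenerate closed arcs $K_\ell\supset K$ such that $\mathcal F_{\infty_{K_\ell}}\xrightarrow{\Gamma}\mathcal F_{m\,dx_1+\infty_K}$ as $\ell\to0^+$.*

The proof is given in Appendix C. These three lemmas lead to the following theorem.

**Theorem 4.1.** *For every capacitary measure $\mu$,*
$$\min\Big\{\liminf_n|\Sigma_n|:\ \Sigma_n\to(\Sigma_*,\mu)\Big\}=|\Sigma_*|+2|S_\mu|.\tag{4.1}$$
*Given $\alpha$ as in Section 2, the minimum is attained by piecewise $C^1$ lines which also satisfy $\mathcal F^\alpha_{\Sigma_n}\xrightarrow{\Gamma}\mathcal F^\alpha_\mu$. In particular, for each fixed $\varepsilon>0$, equation (2.5) is a limit of the VIs (2.2), and the least limiting length in (4.1) is $3|\Sigma_*|$.*

The passage from continuous densities to general measures is carried out in Appendix D.

**Corollary 4.1.** *Let $\alpha=0$.*

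*(i) The least value of $\liminf J(\Sigma_n)$ over all sequences $\Sigma_n\to(\Sigma_*,\mu)$ is*
$$\frac12\int_{\Gamma^{\rm O}}(u_\mu-z)^2\,dS+\rho\big(|\Sigma_*|+2|S_\mu|\big).$$

*(ii) Let $\Sigma_n\to\Sigma_*$ in the Hausdorff distance, with $\limsup|\Sigma_n|\le|\Sigma_*|+2t$. Then every accumulation point $u$ of the states satisfies $|\{[u]<0\}|\le t$. If $t=0$, the states converge to $u_{\Sigma_*}$.*

*Proof.* Combine Lemma 2.2(ii) with Theorems 3.1 and 4.1. If $|S_\mu|=0$, finite energy implies $[u]\ge0$ a.e. and hence q.e. on $\Sigma_*$, so $\mathcal F_\mu=\mathcal F_{\Sigma_*}$. □

## 5. Non-existence for breaking-line identification

We now specify the configuration. Let $\alpha=0$ and $\Sigma_*=[0,1]\times\{0\}$. Let $\Gamma^{\rm D}$ consist of the top and bottom sides of $\Omega$, and set
$$\Gamma^{\rm O}=\Gamma^{\rm N}\cap\{|x_2|>\tfrac14\},\qquad g=\mp1\ \text{ for }\pm x_2>\tfrac12.$$
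The observation is generated by a penalty law:
$$z=u_{m\,dx_1},\qquad m\text{ measurable},\quad0\le m\le m_0.\tag{5.1}$$
For $m=1/\varepsilon$, this is the solution of (2.5) with $\varepsilon\ge1/m_0$.

For a breaking line with unit tangent $\tau$, define the *deficit*
$$\delta(\Sigma)=3-\int_\Sigma\max\big(|\tau_1|,\tfrac12|\tau_2|\big)\,dS\le2.$$
Since $1-\max(|\tau_1|,\frac12|\tau_2|)\ge\frac12\tau_2^2$ and both end points have height zero,
$$\frac12\int_\Sigma\tau_2^2\,dS\le|\Sigma|-3+\delta(\Sigma),\qquad 4\max_\Sigma x_2^2\le|\Sigma|\int_\Sigma\tau_2^2\,dS.\tag{5.2}$$

The next lemma quantifies the threshold $3$. A small deficit $\delta$ already forces a resistance to penetration of order $1/\log(1/\delta)$. The last step of the proof is the $L^2$ estimate behind the planar Kakeya maximal inequality [8].

**Lemma 5.1.** *Let $I\subset(0,1)$ be an open interval of length $\ell$, and let $Z=\Omega\cap\{x_1\in I\}$. Suppose that a breaking line $\Sigma\subset\{|x_2|<\ell/2\}$ satisfies*
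$$\int_{\Sigma\cap Z}\max\big(|\tau_1|,\tfrac12|\tau_2|\big)\,dS\le(3-\delta)\ell,\qquad0<\delta\le2.$$
*If $w\in H^1(\Omega\setminus\Sigma)$ vanishes for $|x_2|\ge\ell/2$ and $[w]\ge1$, then, with an absolute constant $c>0$,*
$$\int_Z|\nabla w|^2\,dx\ge\frac{c}{\log(4/\delta)}.$$

*Proof.* Rescale so that $I=(0,1)$. Extend the restrictions of $w$, $\Sigma$ and $1_{\Omega^+}$ to $Z$ evenly in $x_1$, to the cylinder over $\mathbb T=\mathbb R/2\mathbb Z$. No jumps are created on the reflection lines.

For $0<s<\frac12$ and $t\in\mathbb T$, let $n_s(t)$ count the intersections of the extended set $\Sigma$ with the line $y\mapsto(t+sy,y)$. By the slicing theorem [3, Section 3.11], for a.e. $t$ the restriction of $w$ to this line is absolutely continuous between the intersections, and its one-sided limits are the traces. Moreover, $1_{\Omega^+}$ switches at each intersection, so $n_s(t)$ is odd.

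The area formula gives
$$\int_{\mathbb T}n_s\,dt=\int_{\Sigma\cap Z}\big(|\tau_1-s\tau_2|+|\tau_1+s\tau_2|\big)dS=2\int_{\Sigma\cap Z}\max(|\tau_1|,s|\tau_2|)\,dS\le6-2\delta.$$
Since $n_s\ge3$ outside $T_s=\{n_s=1\}$, it follows that $|T_s|\ge\delta$.

For $t\in T_s$, the function $w$ jumps only once along the line, by at least $1$, and it vanishes at both ends. With $\varrho=|\nabla w|$, we obtain
$$R_s(t):=\int_{-1/2}^{1/2}\varrho(t+sy,y)\,dy\ge\frac1{\sqrt{1+s^2}}\ge\frac12\quad\text{for a.e. }t\in T_s.$$

The Fourier coefficients of $R_s$ are $\hat R_s(k)=\int\hat\varrho(k,y)e^{i\pi ksy}dy$. Plancherel's theorem in $s$ for $k\ne0$, and the Cauchy–Schwarz inequality for $k=0$, yield
$$\int_0^{1/2}\sum_k(1+|k|)|\hat R_s(k)|^2\,ds\le C\int_Z|\nabla w|^2dx.\tag{5.3}$$

The function $f=1_{T_s}/|T_s|$ satisfies $|\hat f(k)|\le1$ and $\sum|\hat f(k)|^2\le C/\delta$. Splitting the sum at $|k|=1/\delta$ gives $\sum|\hat f(k)|^2/(1+|k|)\le C\log(4/\delta)$. Hence
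$$\frac14\le\Big(\int_{\mathbb T}R_sf\,dt\Big)^2\le C\log(4/\delta)\sum_k(1+|k|)|\hat R_s(k)|^2.$$
Integrating in $s$ and using (5.3) completes the proof. □

A boundary misfit $\eta$ determines the contact force down to scales of order $1/\log(1/\eta)$. This logarithm matches the one in Lemma 5.1, and comparing the two gives a power estimate.

**Lemma 5.2.** *There are $m_0,C_0>0$ with the following property. Let $z$ be given by (5.1). Then $[z]$ is bounded above by a negative constant, and every breaking line with $\delta(\Sigma)>0$ and $|\Sigma|\le3+\delta(\Sigma)$ satisfies*
$$\delta(\Sigma)\le C_0\int_{\Gamma^{\rm O}}(u_\Sigma-z)^2\,dS.$$

The proof is given in Appendix E.

**Theorem 5.1.** *In the configuration above, there are $m_0,\rho_0>0$ such that the following holds for all data (5.1) and all $0<\rho\le\rho_0$.*

*(i) The infimum of $J$ over all breaking lines equals $3\rho$ and is not attained.*

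*(ii) Every minimizing sequence satisfies $|\Sigma_n|\to3$ and $\Sigma_n\to(\Sigma_*,m\,dx_1)$.*

*Proof.* Write $\eta=\|u_\Sigma-z\|_{L^2(\Gamma^{\rm O})}$ and put $\rho_0=1/(4C_0)$.

(i) Corollary 4.1 gives $\inf J\le3\rho$. If $|\Sigma|>3$, then $J(\Sigma)>3\rho$.

If $|\Sigma|\le3$, then (5.2) gives $\delta(\Sigma)\ge3-|\Sigma|\ge0$. The equality $\delta(\Sigma)=0$ would force $|\Sigma|=3$ and $\tau_2=0$, which is impossible for a simple arc from $P_0$ to $P_1$. Thus Lemma 5.2 applies and gives $\eta>0$ and $3-|\Sigma|\le C_0\eta^2$. In both cases,
$$J(\Sigma)\ge3\rho+\tfrac14\eta^2\qquad\text{and}\qquad J(\Sigma)>3\rho.$$

(ii) Along a minimizing sequence we have $\eta_n\to0$, and hence $|\Sigma_n|\to3$. By Lemma 5.2,
$$\delta(\Sigma_n)\le\max\{C_0\eta_n^2,\ |\Sigma_n|-3\}\to0.$$
Now (5.2) shows that $\Sigma_n\to\Sigma_*$ in the Hausdorff distance.

By Theorem 3.1, every subsequence has a further subsequence converging to some $(\Sigma_*,\mu)$. By Lemma 2.2(ii), $u_\mu=z$ on $\Gamma^{\rm O}$. The Neumann data also agree, so $u_\mu=z$ in $\Omega_*^\pm$ by unique continuation.

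Since $[z]$ is bounded above by a negative constant, $\mu$ is finite. Subtracting the Euler equations of the two states gives $[z]_-\mu=[z]_-m\,dx_1$. Hence $\mu=m\,dx_1$, and the whole sequence converges. □

The smallness of $m_0$ is essential to our proof, and we do not know whether Theorem 5.1 holds for every $\varepsilon>0$. We also leave open the classification of limits with cohesion, and of limits along lines other than piecewise $C^1$ graphs.

## Appendix A. Proof of Lemma 2.2

(i) Take the Moreau–Yosida values
$$Y_{k,f}(\mathcal G)=\min_u\big\{\mathcal G(u)+k\|u-f\|^2\big\},$$
where $k\in\mathbb N$ and $f$ runs through a countable set of bounded functions dense in $L^2(\Omega)$. By truncation, the minimizers for $\mathcal G_n$ are bounded by $\|f\|_\infty$. They are also bounded in $H^1$ away from $\Sigma_*$, hence precompact in $L^2(\Omega)$. Thus $\Gamma$-convergence implies convergence of these values.

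Conversely, $Y_{k,f}^{1/2}$ is $\sqrt k$-Lipschitz in $f$, so convergence extends to all $f\in L^2(\Omega)$. The lower and upper $\Gamma$-limits at $f$ equal $\sup_k\liminf_nY_{k,f}(\mathcal G_n)$ and $\sup_k\limsup_nY_{k,f}(\mathcal G_n)$, respectively [11, Chapter 9]. Both are then $\sup_kY_{k,f}(\mathcal F^\alpha_\mu)=\mathcal F_\mu^\alpha(f)$.

(ii) Comparison with zero and the Poincaré inequality in $\{\pm x_2>\frac12\}$ bound the energies of the states $u_n$. A subsequence converges weakly in $H^1$ away from $\Sigma_*$ to some $u\in H^1(\Omega\setminus\Sigma_*)$ with $u=0$ on $\Gamma^{\rm D}$. The traces on $\Gamma^{\rm O}$ and the load terms converge. The truncations of $u_n$ converge in $L^2(\Omega)$ to those of $u$. Letting the truncation level grow, we get $\mathcal F^\alpha_\mu(u)\le\liminf\mathcal F^\alpha_{\Sigma_n}(u_n)$.

By (D), it suffices to compare $u$ with competitors $v$ vanishing near $P_0$ and $P_1$. Take a recovery sequence $v_n$, and $\phi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\Sigma_*\cap\operatorname{supp}v$. Then $\tilde v_n=\phi v_n+(1-\phi)v$ has the boundary values of $v$ and the jump $\phi[v_n]$. By convexity,
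$$\mathcal F^\alpha_{\Sigma_n}(\tilde v_n)\le\mathcal F^\alpha_{\Sigma_n}(v_n)+\int_\Omega(1-\phi)\big(|\nabla v|^2-|\nabla v_n|^2\big)dx+o(1).$$
The integral has a non-positive upper limit. Comparing $u_n$ with $\tilde v_n$ shows that $u$ is a state. □

## Appendix B. Proof of Lemma 3.1

By definition, $\Phi$ is non-decreasing and $\Phi^{1/2}$ is sublinear. By (3.1), $\Phi$ is lower semi-continuous in $H^1(\Omega)$. Again by (3.1), if $\Phi(a)<\infty$, there is a corrector with $\|\nabla r_n\|^2\to\Phi(a)$.

Replacing $r_n$ by $(r_n)_+$ in $\Omega_n^+$ and by $-(r_n)_-$ in $\Omega_n^-$ shows that $\Phi(a)=\Phi(a_+)$. Monotonicity and lower semi-continuity give $\Phi(a_+)=\lim_k\Phi(\min(a_+,k))$. It therefore suffices to treat $a\in\mathcal A$. Put $\mathcal D=\{a\in\mathcal A:\Phi(a)<\infty\}$.

*Step 1: defect measures.* Fix a free ultrafilter on $\mathbb N$. The defect measure of a corrector with bounded gradients is the weak-$*$ limit of $|\nabla r_n|^2dx$ on $\overline\Omega$ along this ultrafilter. For $a\in\mathcal D$, let $\sigma_a$ be the defect measure of an optimal corrector. Its mass is $\Phi(a)$.

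Let correctors $r_n,r_n'$ for $a,b$ have defect measures $\sigma,\sigma'$, and let $0\le\phi\le1$ be Lipschitz. The corrector $\phi r_n+(1-\phi)r_n'$ gives
$$\Phi(\phi a+(1-\phi)b)\le\int\phi\,d\sigma+\int(1-\phi)\,d\sigma'.\tag{B.1}$$
Taking $b=a$ and $\sigma'=\sigma_a$ shows that $\sigma_a\le\sigma$ for every corrector for $a$. Consequently, for $a,b\in\mathcal D$, Lipschitz $\phi\ge0$ and $t>0$,
$$\sigma_{\phi a}\le\phi^2\sigma_a,\qquad\sigma_{ta}=t^2\sigma_a,\qquad\sigma_{a+b}\le(1+t)\sigma_a+(1+t^{-1})\sigma_b.\tag{B.2}$$

Suppose that $a_k\in\mathcal D$ converge in $H^1$ to $a\in\mathcal A$, with $\Phi(a_k)$ bounded. Then $a\in\mathcal D$. Applying (B.1) to $\phi a_k+(1-\phi)a\to a$, we obtain
$$\int\phi\,d\sigma_a\le\liminf_k\int\phi\,d\sigma_{a_k}.\tag{B.3}$$

*Step 2: polar sets.* For a compact polar set $E$, choose Lipschitz functions $0\le\phi_k\le1$ that vanish on $E$ and converge to $1$ in $H^1$. For $a\in\mathcal D$ we have $\phi_ka\to a$ in $H^1$, so
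$$\sigma_a(\overline\Omega)=\Phi(a)\le\liminf\Phi(\phi_ka)\le\sigma_a(\overline\Omega\setminus E).$$
By inner regularity, $\sigma_a$ vanishes on all polar Borel sets.

*Step 3: the product rule.* We claim that
$$\sigma_{ba}=b^2\sigma_a\qquad\text{for }a\in\mathcal D,\ b\in\mathcal A.\tag{B.4}$$
We may assume $b\le1$. Approximate $b$ in $H^1$ and q.e. by Lipschitz functions with values in $[0,1]$. Then (B.2), (B.3) and Step 2 give $\sigma_{ba}\le b^2\sigma_a$, and likewise $\sigma_{(1-b)a}\le(1-b)^2\sigma_a$.

Write $\sigma_{ba}=f^2\sigma_a$ with $0\le f\le b$. Since $a=ba+(1-b)a$, the last inequality in (B.2) gives
$$1\le(1+t)f^2+(1+t^{-1})(1-b)^2\quad\sigma_a\text{-a.e., for all rational }t>0.$$
Minimizing over $t$ yields $1\le f+1-b$. Thus $f=b$, which proves (B.4).

Since $\min(ka,1)\,a\to a$ in $H^1$, formula (B.4) and lower semi-continuity also give $\sigma_a(\{a=0\})=0$.

*Step 4: the measure.* Let $\omega$ be a maximal element of $\mathcal D$, and define on $\overline\Omega$
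$$\mu=\omega^{-2}\sigma_\omega|_{\{\omega>0\}}+\infty_{\{\omega=0\}}.$$
For $a\in\mathcal D$ we have $a=0$ q.e. on $\{\omega=0\}$, so $\sigma_a(\{\omega=0\})=0$. Moreover, $\omega^2\sigma_a=\sigma_{a\omega}=a^2\sigma_\omega$ by (B.4). Hence $\Phi(a)=\int a^2d\mu$.

Conversely, let $a\in\mathcal A$ with $\int a^2d\mu<\infty$. The functions $a_k$ of Lemma 2.1(ii) satisfy $a_k\le C_k\omega$, so they belong to $\mathcal D$. Therefore $\Phi(a)\le\liminf\int a_k^2d\mu\le\int a^2d\mu$, and $a\in\mathcal D$.

Finally, $\Phi(a)=0$ if $a$ vanishes near $\Sigma_*$. Hence $\mu$ is carried by $\Sigma_*$. □

## Appendix C. Proof of Lemma 4.3

We first record a density property, valid for every finite capacitary measure $\nu$:

(D′) Functions $(p,q)$ with $p,q$ Lipschitz and $p\ge q$ on $K$ are dense, in $H^1$ and in energy, in the domain of $\mathcal F_{\nu+\infty_K}$.

Indeed, after truncation, apply Lemma 2.1(ii) to $(q-p)_+$ with $\omega=\operatorname{dist}(\cdot,K)$, and mollify. Approximate $q$ and $(q-p)_-$ by uniformly bounded Lipschitz functions, the latter non-negative. Dominated convergence handles the $\nu$-integral.

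*Construction.* Divide $\Sigma_*\setminus K$ into arcs $I_i$ of horizontal width $\ell_i\in[\ell/2,\ell]$. In flattened coordinates, let $Q_i$ be the square of side $\ell_i$ with middle line $I_i$, and let $tQ_i$ be its concentric dilation. For $0<t\le\frac12$, put $W_i(t)=\Sigma_*\cap\overline{tQ_i}$ and
$$c_i(t)=\min\big\{\|\nabla\zeta\|^2:\ \zeta\in H^1(\Omega\setminus\Sigma_*),\ \zeta=0\text{ outside }Q_i,\ [\zeta]\ge1\text{ on }W_i(t)\big\}.$$
By truncation, the minimizer satisfies $0\le\pm\zeta\le1$ in $\Omega_*^\pm$.

Adding capacitary potentials of short arcs in $\Omega_*^+$ shows that the non-decreasing function $c_i$ is continuous, with $c_i(0^+)=0$. The scaled trace inequality gives $c_i(t)\ge t/C$, uniformly in $i$ and $\ell$. For small $\ell$ we can therefore choose $0<t_i\le C\ell$ with
$$c_i(t_i)=\int_{I_i}m\,dx_1.$$
Let $\zeta_i$ be the corresponding minimizer, and put $K_\ell=K\cup\bigcup_iW_i(t_i)$.

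*Upper bound.* For $u$ as in (D′), the function
$$u_\ell=u+\sum_i\big(\max_{\overline{I_i}}[u]_-\big)\zeta_i$$
has a non-negative jump on $K_\ell$. The added term is bounded and supported in a set of area at most $\ell$. Its Dirichlet integral is a Riemann sum for $\int[u]_-^2m\,dx_1$. This proves the upper bound.

*Lower bound.* We use the ring selection of Ansini and Braides [4]. Let $u_\ell\rightharpoonup u$ in $H^1(\Omega\setminus\Sigma_*)$, with $[u_\ell]\ge0$ on $K_\ell$. Then $[u]\ge0$ on $K$.

Fix $k$, and take $\ell$ so small that all $t_i<2^{-k}$. One of the rings $2^{1-j}Q_i\setminus2^{-j}Q_i$, $1\le j\le k$, carries at most the fraction $1/k$ of $\int_{Q_i}|\nabla u_\ell|^2dx$. Let $b_i^\pm$ be the means of $u_\ell$ over its upper and lower halves, and put $b_i=b_i^+-b_i^-$.

Let $\phi$ be a standard cut-off, equal to $1$ inside this ring and to $0$ outside it. Set $\zeta=\phi(u_\ell-b_i^\pm)$ in $\Omega_*^\pm$. Then $[\zeta]\ge-b_i$ on $W_i(t_i)$. The Poincaré inequality on the half-rings gives
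$$(b_i)_-^2\int_{I_i}m\,dx_1\le\|\nabla\zeta\|^2\le\Big(1+\frac Ck\Big)\int_{Q_i}|\nabla u_\ell|^2dx.$$

The trace and Poincaré inequalities also give
$$\int_{I_i}([u_\ell]-b_i)^2dx_1\le C_k\,\ell\int_{Q_i}|\nabla u_\ell|^2dx.$$
Hence $\sum b_i1_{I_i}\to[u]$ in $L^2(\Sigma_*\setminus K)$. Summing over $i$ and then letting $k\to\infty$, we find that the energy in $\bigcup Q_i$ has lower limit at least $\int[u]_-^2m\,dx_1$. The energy outside $\bigcup Q_i$ has lower limit at least $\|\nabla u\|^2$. □

## Appendix D. Proof of Theorem 4.1

Fix $\alpha$. Let $L(\mu)$ be the infimum of $\limsup|\Sigma_n|$ over sequences of piecewise $C^1$ lines with $\Sigma_n\to(\Sigma_*,\mu)$ and $\mathcal F^\alpha_{\Sigma_n}\xrightarrow{\Gamma}\mathcal F^\alpha_\mu$, where $\inf\emptyset=\infty$.

On the fixed line $\Sigma_*$ the cohesion term is weakly continuous. Thus $\mathcal F_{\mu_j}\xrightarrow{\Gamma}\mathcal F_\mu$ implies the same convergence with cohesion. By Lemma 2.2(i) and a diagonal argument, $L(\mu)$ is attained when finite, and
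$$L(\mu)\le\liminf_jL(\mu_j)\qquad\text{if }\mathcal F_{\mu_j}\xrightarrow{\Gamma}\mathcal F_\mu.\tag{D.1}$$
In view of Lemma 4.1, it remains to prove $L(\mu)\le|\Sigma_*|+2|S_\mu|$. We first show that, for $K$ as in Section 4,
$$L(\mu+\infty_K)\le|\Sigma_*|+2|\Sigma_*\setminus K|.\tag{D.2}$$
For positive continuous densities, this follows from Lemmas 4.2 and 4.3 and from (D.1).

*Step 1: finite measures.* Let $\mu$ be finite, and identify $\Sigma_*$ with $[0,1]$. Let $H_j$ be the Neumann heat operator on $[0,1]$ at time $1/j$, and put $m_j=H_j\mu+1/j$.

If $w_j\rightharpoonup w$ in $H^{1/2}(0,1)$, then also $H_jw_j\rightharpoonup w$. Jensen's inequality and weak lower semi-continuity give
$$\liminf_j\int(w_j)_-^2m_j\,dx_1\ge\liminf_j\int(H_jw_j)_-^2\,d\mu\ge\int w_-^2\,d\mu.$$
For the functions in (D′), constant sequences are recovery sequences, because $m_j\,dx_1\to\mu$ weakly-$*$. Hence $\mathcal F_{m_jdx_1+\infty_K}\xrightarrow{\Gamma}\mathcal F_{\mu+\infty_K}$, and (D.2) holds for $\mu$.

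*Step 2: general measures.* Let $\omega$ define $S_\mu$, and put $R=\Sigma_*\setminus S_\mu$. The closed convex cone $\{a\in H^1(\Omega):a\le0\text{ q.e. on }R\}$ is a countable intersection of half-spaces $\{\langle\xi_j,a\rangle\le0\}$.

The cone contains all non-positive functions and all functions vanishing on $\Sigma_*$. Each $\xi_j$ is therefore a positive functional supported on $\Sigma_*$, hence a finite capacitary measure. A weighted sum of the $\xi_j$ is a finite capacitary measure $\nu$ with the following property: a non-negative $a\in H^1(\Omega)$ vanishes $\nu$-a.e. exactly when it vanishes q.e. on $R$.

The finite measures $\mu_k=\mu|_{\{\omega>1/k\}}+k\nu$ then satisfy $\int a_+^2d\mu_k\uparrow\int a_+^2d\mu$ for all $a\in H^1(\Omega)$. Increasing sequences of lower semi-continuous functionals $\Gamma$-converge to their supremum. Thus (D.2) holds for every $\mu$.

*Step 3: removal of $K$.* Let $E\subset R\cup\{P_0,P_1\}$ be compact and contain $P_0$ and $P_1$. Let $K_j$ be its closed $1/j$-neighborhood in $\Sigma_*\cong[0,1]$, which is a finite union of arcs. We claim that $\mathcal F_{\mu+\infty_{K_j}}\xrightarrow{\Gamma}\mathcal F_\mu$.

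The lower bound is immediate. For the upper bound, let $u=(p,q)$ have finite energy, with $p,q$ bounded. Then $a=(q-p)_+$ vanishes q.e. on $E$. Lemma 2.1(ii) provides $a_k\to a$ that vanish near $E$ and satisfy $0\le a_k\le a$.

The functions $u_k=(p+a-a_k,q)$ converge to $u$ in $H^1$ and satisfy $[u_k]_-\le a_k$. Each has a non-negative jump on $K_j$ for large $j$. This proves the claim.

By (D.1) and (D.2), $L(\mu)\le|\Sigma_*|+2|\Sigma_*\setminus E|$. Letting $|R\setminus E|\to0$ completes the proof. □

## Appendix E. Proof of Lemma 5.2

Write $u=u_\Sigma$, $\delta=\delta(\Sigma)$ and $\eta=\|u-z\|_{L^2(\Gamma^{\rm O})}$. We will choose $m_1\le1$, then $\delta_0$, and finally $\eta_0$ and $m_0\le m_1$. The constants $C$ are independent of these choices, of $m$ and of $\Sigma$. Comparison with zero gives $\|\nabla u\|+\|\nabla z\|+\eta\le C$.

*Step 1: the data.* Let $z_0$ be the state for $m=0$. Both $z_0$ and $z$ are odd in $x_2$. By even reflection and the strong maximum principle, there is $c_0>0$ such that $z_0\le-3c_0$ for $0<x_2\le\frac14$.

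The contact force of $z$ is $\lambda_z=m[z]_-=-\partial_2z(\cdot,0^+)\ge0$. The comparison principle in the upper square gives
$$0\le z-z_0\le\|\lambda_z\|_\infty(1-x_2).$$
The first inequality implies $[z]\ge[z_0]$, and hence $\lambda_z\le Cm_0$. For small $m_1$, the second then yields
$$z\le-2c_0\ \text{ for }0<x_2\le\tfrac14,\qquad[z]\le-4c_0.\tag{E.1}$$

*Step 2: the contact force of $u$.* Let $\chi(x_2)$ be a smooth cut-off, equal to $1$ for $|x_2|\le\frac14$ and to $0$ for $|x_2|\ge\frac12$. By (2.2), the formula
$$\int\phi\,d\lambda=\int_{\Omega^+}\nabla u\cdot\nabla(\chi\phi)\,dx=-\int_{\Omega^-}\nabla u\cdot\nabla(\chi\phi)\,dx,\qquad\phi=\phi(x_1)\in C^1([0,1]),$$
defines a non-negative measure $\lambda$ on $[0,1]$.

Let $v\in H^1(\Omega\setminus\Sigma)$ vanish for $|x_2|\ge\frac12$ and satisfy $[v]\le\phi(x_1)$. Testing (2.2) with $u+\chi\phi1_{\Omega^+}-v$ gives
$$\int_\Omega\nabla u\cdot\nabla v\,dx\le\int\phi\,d\lambda.\tag{E.2}$$

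Let $\max_\Sigma|x_2|<h\le\frac14$. Green's formula outside the strip $\{|x_2|<h\}$ and the Cauchy–Schwarz inequality inside it give
$$\Big|\int\phi\,d\lambda+\int_0^1\partial_2u(x_1,\pm h)\phi\,dx_1\Big|\le C\sqrt h\,\|\phi'\|_\infty.\tag{E.3}$$
The same estimate holds for the pairs $(z,\lambda_z)$ and $(z_0,0)$.

*Step 3: continuation of the measurement.* For $x_2>\frac18$, the function $v=u-z$ is harmonic and has zero Neumann data on the lateral sides. Extend it by even reflection. On the segment $\{0\}\times[\frac38,\frac58]$ we have $\partial_1v=0$, $\|v\|_{L^2}\le\eta$ and $\|v\|_{H^3}\le C$. Interpolation gives $|\nabla v|\le C\eta^{1/2}$ there.

We use the following form of the two-constants theorem [19, Section 4.3]. If a holomorphic function is bounded by $1$ in a domain and by $\epsilon\le1$ on a segment inside it, then it is bounded by $\epsilon^\gamma$ on any given compact subset. The exponent $\gamma>0$ depends only on the geometry.

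Apply this to $\partial_1v-i\partial_2v$ in $(-1,2)\times(\frac3{16},\frac78)$, and argue likewise in the lower half. We obtain an absolute constant $\theta\in(0,1)$ with
$$|u-z|+|\nabla(u-z)|\le C\eta^\theta\qquad\text{on }|x_2|=\tfrac14.\tag{E.4}$$

For $x_2\ge h$, the $k$-th cosine coefficient of $\partial_2v(\cdot,x_2)$ is a multiple of $\cosh k\pi(1-x_2)$. Between the heights $\frac14$ and $h$ it grows by a factor of at most $e^{k\pi/4}\le e^k$. Thus (E.3) and (E.4) imply
$$\Big|\int\cos(k\pi x_1)\,d(\lambda-\lambda_z)\Big|\le C\big(e^k\eta^\theta+k\sqrt h\big),\qquad k\ge0.\tag{E.5}$$

*Step 4: a local energy estimate.* Reflection and interior estimates give $|u|\le C$ on $|x_2|=\frac14$. Truncation between these lines preserves the constraint and does not increase the energy. By uniqueness of the state, $|u|\le C$ for $|x_2|\le\frac14$.

Suppose that for some $y$,
$$\max_\Sigma|x_2|<y\le\tfrac14,\qquad u(\cdot,y)\le-c_0,\qquad u(\cdot,-y)\ge c_0.\tag{E.6}$$
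Inside the strip $\{|x_2|<y\}$, set $w=(u+c_0)_+$ in $\Omega^+$ and $w=-(u-c_0)_-$ in $\Omega^-$. Set $w=0$ outside the strip. Then
$$w\in H^1(\Omega\setminus\Sigma),\qquad|w|\le C,\qquad[w]\ge[u]+2c_0\ge2c_0.$$
Moreover, $\nabla u=\nabla w$ a.e. where $w\ne0$. Inserting $v=\phi^2w$ into (E.2) and using Young's inequality, we get
$$\int_\Omega\phi^2|\nabla w|^2dx\le C\int\phi^2d\lambda+Cy\int_0^1(\phi')^2dx_1.\tag{E.7}$$

*Step 5: small deficits.* We show that
$$\eta^2\le\delta\le\delta_0\tag{E.8}$$
is impossible if $m_1$ is small and $\delta_0$ is small depending on $m_1$.

Assume (E.8), and put
$$h=3\sqrt\delta,\qquad N=\big\lfloor\tfrac\theta4\log(1/\delta)\big\rfloor,\qquad y=N^{-3}.$$
Since $|\Sigma|\le3+\delta\le5$, estimate (5.2) gives $\max_\Sigma|x_2|\le\sqrt{5\delta}<h$. For small $\delta_0$ we have $2h<y<1/(2N)\le\frac14$.

The Fejér kernel $F_N(t)=\sum_{|k|<N}(1-|k|/N)e^{ik\pi t}$ is non-negative, has mean $1$, and is at least $4N/\pi^2$ for $|t|\le1/N$. Test $\lambda$ with $F_N(x_1-\xi)+F_N(x_1+\xi)$, where $\xi\in[0,1]$, and use (E.5). For every interval $I$ of length at most $1/N$, this gives
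$$N\lambda(I)\le C\big(m_1+N\delta^{\theta/4}+N^2\delta^{1/4}\big)\le Cm_1.\tag{E.9}$$

Next we verify (E.6). Separation of variables in $(0,1)\times(h,1)$ gives
$$(u-z_0)(\xi,y)=-\int_0^1\partial_2(u-z_0)(x_1,h)\,G(x_1)\,dx_1,$$
where
$$G(x_1)=1-y+2\sum_{k\ge1}\frac{\sinh k\pi(1-y)}{k\pi\cosh k\pi(1-h)}\cos(k\pi\xi)\cos(k\pi x_1).$$
The quotient of the hyperbolic functions equals $e^{-k\pi(y-h)}+O(e^{-k})$. Summing the series, we find
$$|G(x_1)|\le C\log\frac4{|x_1-\xi|+y},\qquad|G'|\le\frac Cy.$$
Hence (E.3) and (E.9) yield
$$|(u-z_0)(\xi,y)|\le Cm_1\Big(1+\frac{\log N}N\Big)+CN^3\delta^{1/4}\le c_0$$
for small $m_1$ and $\delta_0$. The same estimate holds at height $-y$. This proves (E.6).

Divide $(0,1)$ into $N$ equal intervals. By the definition of $\delta$, one of them, $I$, satisfies the hypothesis of Lemma 5.1 with $\ell=1/N$. Choose $0\le\phi\le1$ equal to $1$ on $I$, vanishing at distance at least $1/N$ from $I$, and with $|\phi'|\le2N$. Lemma 5.1 for $w/(2c_0)$, together with (E.7) and (E.9), gives
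$$\frac1{\log(4/\delta)}\le C\Big(\frac{m_1}N+\frac1{N^2}\Big).$$
Since $N/\log(4/\delta)\to\theta/4$ as $\delta\to0$, this is impossible if $Cm_1<\theta/8$ and $\delta_0$ is small. We now fix $m_1$ and $\delta_0$. Then $\delta\le\delta_0$ implies $\delta<\eta^2$, for every $m_0\le m_1$.

*Step 6: conclusion.* Suppose that $\eta\le\eta_0$. For small $\eta_0$, estimates (E.1) and (E.4) give (E.6) with $y=\frac14$. Apply Lemma 5.1 with $I=(0,1)$, estimate (E.7) with $\phi=1$, and (E.5) with $k=0$. This gives
$$\frac1{\log(4/\delta)}\le C\lambda([0,1])\le C\big(m_0+\eta_0^\theta\big).$$
Choose $m_0\le m_1$ and $\eta_0$ so small that this forces $\delta\le\delta_0$. Then $\delta<\eta^2$ by Step 5.

If instead $\eta>\eta_0$, then $\delta\le2\le2\eta^2/\eta_0^2$. The lemma follows with $C_0=\max(1,2/\eta_0^2)$. □
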